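# Unlearning in Diffusion Models: Instance-Optimal Query Complexity via Signed Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained formulations of unlearning prescribe a target that is a ratio, a difference, or an exponential tilt of the densities of several diffusion models. We determine how many score queries it takes to sample such a target. For every Lipschitz rule of combining the densities, the answer is the cost $K$ of the cheapest *signed* mixture of the models that dominates the target. One particle algorithm, whose queries do not depend on the rule, uses $K$ queries up to factors polynomial in the dimension, the number of models and the inverse accuracy. It needs each score to be accurate only under its own distribution. Conversely, $\widetilde\Omega(K)$ queries are necessary, even with exact scores and even if the instance is known up to a rearrangement and a small perturbation. It follows that the cost of forward KL unlearning is polylogarithmic in the retained mass, while the cost of reverse KL unlearning can be exponential in the retention loss. We also solve the nonconvex reverse KL problem from its thresholds alone, using one particle run and one convex program.

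## 1. Introduction

Unlearning asks a generative model to stop producing certain data or concepts while changing as little else as possible. Khalafi, Ribeiro and Ding (2026) express this as three constrained problems over distributions and identify their solutions, the *unlearning targets*. They leave open whether algorithms can reach these targets efficiently.

The difficulty is that a target is a function of densities, whereas a diffusion model provides scores of noised densities. Noising does not commute with ratios or tilts, so combining scores does not produce the target (Du et al., 2023). Particle corrections are exact in the limit of infinitely many particles (Skreta et al., 2025; Takagi and Sugiyama, 2026). This does not tell us how many queries the task requires, or when any method can beat drawing samples and rejecting most of them.

We answer both questions, for the three targets and for every other Lipschitz combination of the models. Our contributions are as follows.

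(i) **Complexity Measure.** Rejection sampling pays for a mixture of the models that dominates the target. We show that score access changes this price in one way only: the mixture weights may be negative. We call the resulting price $K$ the signed cover cost.

(ii) **Matching Bounds.** One algorithm attains $K$, up to polynomial overhead, without knowing the best mixture (Theorem 1). No algorithm uses much fewer than $K$ queries, even with exact scores and advance knowledge of the instance up to rearrangement and a small perturbation (Theorem 2). Rearrangement preserves every divergence and likelihood in the three unlearning problems.

(iii) **Consequences for Unlearning.** The two KL formulations have parallel duality theories, but their complexities are exponentially far apart (Corollary 1). We also obtain the score of the target (Corollary 2) and solve the reverse KL problem without knowing its multipliers (Theorem 3).

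### 1.1 Summary of the unlearning targets

Let $q^0$ be the pretrained density on $\mathbb R^d$, let $q^1,\dots,q^m$ be the densities to be unlearned, and write $\mathbf q=(q^0,\dots,q^m)$. Below, $\lambda\ge0$ is the vector of multipliers. In the first two problems we assume $\gamma:=1-\sum_i\lambda_i>0$.

**Reverse KL-Constrained Unlearning (RU).** Minimize $D_{\rm KL}(p\|q^0)$ subject to $D_{\rm KL}(p\|q^i)\ge b_i$. The target is
$$p\;\propto\;q^0\prod_{i=1}^m(q^0/q^i)^{\lambda_i/\gamma}.\tag{1}$$

**Forward KL-Constrained Unlearning (FU).** Minimize $D_{\rm KL}(q^0\|p)$ subject to $D_{\rm KL}(q^i\|p)\ge b_i$. The target is
$$p=\frac1\gamma\Big(q^0-\sum_{i=1}^m\lambda_iq^i\Big)\ge0.\tag{2}$$
Here $\gamma$ is the retained mass.

**Likelihood-Constrained Unlearning (LU).** Minimize $D_{\rm KL}(p\|q^0)$ subject to $\mathbb E_p[q^i]\le b_i$. The target is
$$p\;\propto\;q^0\exp\Big(-\sum_{i=1}^m\lambda_iq^i\Big).\tag{3}$$

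**Background on Diffusion Models.** Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and write $f_t=f*\varphi_t$. A *query* $(i,x,t)$ with $t>0$ returns $\hat s^i(x,t)$, an estimate of the score $s^i(x,t)=\nabla\log q^i_t(x)$. Algorithms may be adaptive and randomized. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

## 2. Unlearning Cost in Distribution Space

We define the signed cover cost in Section 2.1 and evaluate it in Section 2.2.

### 2.1 Signed Covers

The parameters $R,B,\Lambda\ge1$ in the next two assumptions enter our query bounds only through their logarithms.

**Assumption 1 (Regularity).** Each $q^i$ is supported in the ball of radius $R$ about the origin, and $\|q^i(\cdot+z)-q^i\|_1\le B|z|$ for all $z$.

**Assumption 2 (Rule).** The target is $p(x)=F(\mathbf q(x))/Z$, where $F:\mathbb R_+^{m+1}\to\mathbb R_+$, $F(0)=0$, $Z=\int F(\mathbf q)>0$, and $|F(u)-F(v)|\le\Lambda Z\|u-v\|_1$.

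Assumption 1 allows discontinuous and multimodal densities. Target (2) satisfies Assumption 2 with $F(v)=(v_0-\sum_i\lambda_iv_i)_+$ and $\Lambda=1/\gamma$. Target (3) satisfies it when $q^0$ is bounded, by clipping $v_0$. Target (1) satisfies it when $|\log(q^0/q^i)|\le\ell$ on a common support, with $\ell\ge1$: clipping the log-ratios gives $\Lambda=e^{C\ell/\gamma}$.

Fix a precision $\eta\in(0,\frac12]$. For $\epsilon\ge0$, the **signed cover cost** is
$$K_\epsilon(p)=\min_{a\in\mathbb R^{m+1}}\Big\{\|a\cdot\mathbf q\|_1+\eta\|a\|_1\;:\;\int(p-a\cdot\mathbf q)_+\le\epsilon\Big\}.\tag{4}$$
It is finite because $p\le\Lambda\sum_iq^i$. The overhead of our algorithm is polylogarithmic in $1/\eta$, so $\eta$ can be taken very small.

The dual of (4) produces a region that matters to the target but is almost equally rare under all the models.

**Proposition 1 (Balanced region).** *If $0<M<K_\epsilon(p)$, there are $v:\mathbb R^d\to[0,1]$ and $e\in[-1,1]^{m+1}$ such that*
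$$\int v\,q^i=\frac{1+\eta e_i}{M+2}\quad(0\le i\le m),\qquad\int v\,p\ge\epsilon-\frac2{M+2}.$$

We prove Proposition 1 in Appendix B.1.

### 2.2 Costs of the Unlearning Targets

The cost of ordinary rejection sampling from a mixture is
$$K^+_\epsilon(p)=\min\Big\{\sum_ia_i\;:\;a\ge0,\ \int(p-a\cdot\mathbf q)_+\le\epsilon\Big\}.$$

**Proposition 2 (Costs).**

(i) *Target (2) has $K_0(p)\le1+2\eta/\gamma$.*

(ii) *Every target has $K_\epsilon(p)\le2\exp\big((D_{\rm KL}(p\|q^0)+1)/\epsilon\big)$ for $\epsilon>0$.*

(iii) *If $\|a\cdot\mathbf q\|_1\ge\kappa\|a\|_1$ for all $a$, then $\kappa K_\epsilon^+\le K_\epsilon\le2K_\epsilon^+$. For $m=1$ one can take $\kappa=\frac12{\rm TV}(q^0,q^1)$.*

(iv) *Let $m=1$ and $q^i=(\mu^i)^{\otimes d}$, where $\mu^0\ne\mu^1$ are fixed positive step densities on $[0,1]$. For fixed $\lambda_1,\epsilon\in(0,1)$, target (1) has $\log K_\epsilon(p)=D_{\rm KL}(p\|q^0)+O(\sqrt d)$, uniformly in $\eta$.*

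The proof is in Appendix B.2. Part (ii) bounds the cost of (RU) and (LU) by their optimal values. Part (iii) shows that negative weights help only when the models are nearly linearly dependent. This is the case when the unlearned concepts make up most of the pretrained distribution.

## 3. Unlearning Cost for Diffusion Models

We now show that the signed cover cost is the query complexity.

### 3.1 A Universal Sampler

**Assumption 3 (Score accuracy).** For all $i$ and $t>0$,
$$t\,\mathbb E_{x\sim q^i_t}|\hat s^i(x,t)-s^i(x,t)|^2\le\varepsilon_{\rm sc}^2.$$

We assume nothing about a score under the other models or under the target, and $\hat s^i$ need not be continuous.

The sampler uses a geometric grid $t_0<\dots<t_N=t$. It starts from $n$ copies of a point $y$, each of weight $1/n$, and repeats three steps for $k=N,\dots,1$.

(i) **Branch.** Replace each particle $(x,w)$ by two independent particles $(x+\sqrt{t_k-t_{k-1}}\,G,\ w/2)$, where $G\sim\mathcal N(0,I)$.

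(ii) **Evaluate.** For each new particle $(x_j,w_j)$, compute an estimate $\hat{\mathbf q}_j$ of $\mathbf q_{t_{k-1}}(x_j)$ from the scores (Lemma 1, Appendix C.1). Set $u_j=w_j\hat{\mathbf q}_j$.

(iii) **Thin.** Compute the sensitivities
$$\sigma_j=\max\Big\{a\cdot u_j\;:\;\sum_l|a\cdot u_l|\le1\Big\}.$$
Keep each particle independently with probability $\min\{1,n\sigma_j+\frac14\}$, and divide its weight by that probability.

At the end, output a surviving $x_j$ with probability proportional to $w_jF(\hat{\mathbf q}_j)$, or any point if these numbers sum to zero. The rule $F$ is used only in this last step.

**Theorem 1 (Upper bound).** *Fix a budget $K\ge1$ and $\theta\in(0,\frac12]$, and let $L=\log\big(2dmKRB\Lambda/(\eta\theta)\big)$. Let Assumptions 1 and 3 hold with $\varepsilon_{\rm sc}\le\big(\eta\theta/(dmK\Lambda L)\big)^C$. With the parameters of Appendix C.2, the sampler makes at most*
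$$K\,(dmL/\theta)^C$$
*queries. For every target satisfying Assumption 2, and every $\epsilon$ with $K_\epsilon(p)\le K$, the following hold.*

(i) *Started from a Gaussian point, its output is within $\epsilon+\theta$ of $p$ in total variation.*

(ii) *Fix any $t>0$ and increase $L$ by $|\log t|$. Started from $Y\sim p_t$, its output $X$ makes $(X,Y)$ within $\epsilon+\theta$ in total variation of $(X_0,X_0+\sqrt t\,G)$, where $X_0\sim p$.*

The proof is in Appendix C.2. Its idea is to compare the target with the unknown optimal cover $g$. Along most noising paths of the target, $g_t$ stays above $\theta p_t$. A particle that matters to $p$ therefore matters to $g$, which forces its sensitivity to be large. The sensitivities sum to at most $m+1$, so we can afford to protect all signed mixtures at once. The sampler never subtracts two Monte Carlo averages. Cancellation takes place between density values at a single point, which can be computed to high accuracy at polylogarithmic cost.

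### 3.2 A Matching Lower Bound

Call $\tilde{\mathbf q}$ a *rearrangement* of $\mathbf q$ if $\int H(\tilde{\mathbf q})=\int H(\mathbf q)$ for every measurable $H\ge0$ with $H(0)=0$. Call $\mathbf q'$ an *$\eta$-rearrangement* if its components are probability densities with $|q'^i-\tilde q^i|\le\eta\,\tilde q^i$ for some rearrangement $\tilde{\mathbf q}$.

We state the lower bound for densities that take finitely many values, as dequantized digital images do.

**Theorem 2 (Lower bound).** *Let Assumptions 1 and 2 hold, and let $\mathbf q$ take at most $J$ values. Let $0<\theta<\epsilon<1$, $\eta\le\theta/(4\Lambda(m+1))$, and $K=K_\epsilon(p)\ge8/\theta$. There is a family $\mathcal Q$ of $\eta$-rearrangements of $\mathbf q$ with the following properties, where $p'\propto F(\mathbf q')$.*

(i) *Suppose an algorithm makes at most $k$ queries to exact scores and has total variation error at most $\epsilon-\theta$ from $p'$ for every $\mathbf q'\in\mathcal Q$. Then*
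$$k+1\ge\frac{c\,\theta^2K}{\log(mK/\theta)}.$$
*This holds even if each query also returns the exact noised density.*

(ii) *Every $\mathbf q'\in\mathcal Q$ has $K_{\epsilon'+\theta/4}(p')\le5K_{\epsilon'}(p)$ for all $\epsilon'\ge0$. It satisfies Assumptions 1 and 2 with $\Lambda'=2\Lambda$ and*
$$\log(R'B')\le Cd\log(2dR)+C\log\big(KJ(1+\|\mathbf q\|_\infty)/\eta\big).$$

By (ii), Theorem 1 applies to the same family. So on $\mathcal Q$, error $\epsilon+2\theta$ is achievable with $K$ queries up to polynomial overhead, while error $\epsilon-\theta$ requires $\widetilde\Omega(\theta^2K)$ queries.

The proof, in Appendix C.3, hides the balanced region of Proposition 1 at one of about $K$ sites. The main obstacle is that a single exact answer depends on every site. We use a bound on the zeros of Gaussian combinations to show that $k$ answers are nevertheless informative about only $\widetilde O(k)$ sites.

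### 3.3 Consequences for the Constrained Problems

**Corollary 1 (Forward versus reverse KL).**

(i) *Under Assumptions 1 and 3, target (2) can be sampled to error $\theta$ with $(dmL/\theta)^C$ queries, where $L=\log(2dmRB/(\gamma\theta))$, provided $\varepsilon_{\rm sc}\le(\gamma\theta/(dmL))^C$.*

(ii) *In the setting of Proposition 2(iv), with $\eta=e^{-\Theta(d)}$ small enough, there is a family of $\eta$-rearrangements on which the minimax number of exact queries for sampling target (1) to error $1/4$ is $\exp\big(D_{\rm KL}(p\|q^0)+O(\sqrt d)\big)$.*

For (i), apply Theorem 1 with $\eta=\gamma/2$, $K=2$ and $\epsilon=0$. For (ii), apply Theorem 2 with $(\epsilon,\theta)=(\frac12,\frac14)$ and Theorem 1 with $\epsilon=\theta=\frac18$.

Part (i) depends on access to the noised models. Let $q^1$ be uniform on $[0,1]$, let $p$ be uniform on an unknown interval of length $\gamma$, and let $q^0=(1-\gamma)q^1+\gamma p$. A sample from $q^0$ is a sample from $q^1$ except with probability $\gamma$, and both densities are constant off the interval. Samples and clean density values therefore need $\Omega(1/\gamma)$ observations to find it.

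**Corollary 2 (Unlearned score).** *In the setting of Theorem 1(ii), $\lceil1/\theta\rceil$ runs from $y$ give a randomized estimate $\hat s(y,t)$ with*
$$t\,\mathbb E_{y\sim p_t}|\hat s(y,t)-\nabla\log p_t(y)|^2\le C(\epsilon+\theta)\big(d+\log(1/\theta)\big).$$

So far the multipliers were given. Since the particles do not depend on them, one run can also solve the constrained problem.

**Theorem 3 (Reverse KL unlearning from thresholds).** *Let Assumptions 1 and 3 hold, and let $|\log(q^0/q^i)|\le\ell$ on a common support, with $\ell\ge1$. Suppose (RU) has a solution $p^\star$ of the form (1) whose multipliers satisfy complementary slackness and $\gamma\ge\gamma_0>0$. For $\delta\in(0,1)$, set*
$$\epsilon=\theta=\frac{c\,\delta^2\gamma_0^2}{m\ell},\qquad\Lambda=e^{C\ell/\gamma_0}.$$
*Let $K\ge\max\{1,K_\epsilon(p^\star)\}$, and let $\varepsilon_{\rm sc}$ be as in Theorem 1. Given the thresholds $b$, but not $\lambda$, one run of the sampler and one finite convex program produce a sample within $\delta$ of $p^\star$ in total variation.*

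Corollary 2 and Theorem 3 are proved in Appendices C.4 and C.5.

## 4. Conclusion

The query complexity of an unlearning target is the cost of its cheapest signed cover, up to polynomial overhead. One sampler attains this cost for all rules at once. A substantially better guarantee must use information that rearrangement destroys, such as spatial structure, or must look inside the networks.

**Limitations.** The polynomial overhead is large, and we do not claim that the sampler is practical. It takes the budget $K$ as an input and needs score error polynomially small in $\eta/(K\Lambda)$. The lower bound concerns a family of rearrangements, so a particular structured instance may be easier. It does not cover methods that use the pretrained weights. For (FU) and (LU) we take the multipliers as given.

## A. Related Work

**Unlearning and negative guidance.** Targets (1)–(3) are those of Khalafi et al. (2026), and (1) extends the target of Gandikota et al. (2023). Following a difference of models through the noise levels is an idea of Koulischer et al. (2025) and Liao et al. (2026). The latter characterize the resulting law in continuous time with exact fields. Skreta et al. (2025), Takagi and Sugiyama (2026) and Wang et al. (2026) design particle samplers for specific targets, and Strasman et al. (2026) bound the errors of guided particle samplers. To our knowledge, no earlier work determines the query complexity of these targets or obtains polylogarithmic dependence on the retained mass.

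**Complexity of diffusion sampling.** For one model, Gatmiry et al. (2026) and Chen et al. (2026) give high-accuracy samplers, and Xun and Price (2026) prove query lower bounds for approximate scores. Gupta et al. (2024) prove cryptographic hardness of posterior sampling. Computing likelihoods from scores is well established (Song et al., 2021; Chewi et al., 2025). We prove the version we need as Lemma 1, using polynomial approximation in the spirit of Gatmiry et al.

**Monte Carlo and lower-bound techniques.** The costs of importance and rejection sampling are characterized by Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Particle splitting goes back to Kahn and Harris (1951). Sensitivity sampling and the bound on total sensitivity come from Dasgupta et al. (2009) and Langberg and Schulman (2010). Competing with an algorithm that knows the instance up to relabeling follows Valiant and Valiant (2016). Orthogonalizing adaptive measurements against Gaussian noise is standard in sparse recovery (Price and Woodruff, 2013).

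## B. Proofs in Section 2

### B.1 Proof of Proposition 1

Let $\mathsf N(a)=\|a\cdot\mathbf q\|_1+\eta\|a\|_1$. Since $M<K_\epsilon(p)$ and the ball $\{\mathsf N\le M\}$ is compact,
$$\epsilon<\min_{\mathsf N(a)\le M}\ \max_{0\le w\le1}\int w\,(p-a\cdot\mathbf q).$$
The pairs $(\int wp,\int w\mathbf q)$ form a compact convex set, so the minimax theorem gives a $w$ with
$$\int wp-M\,\mathsf N^*\Big(\int w\mathbf q\Big)>\epsilon,$$
where $\mathsf N^*$ is the dual norm. Hence $\int wp>\epsilon$ and $\mathsf N^*(M\int w\mathbf q)\le1$.

The norm $\mathsf N$ is the support function of the compact convex set $\{\int u\mathbf q+\eta e:|u|\le1,\ \|e\|_\infty\le1\}$. This set is therefore the dual unit ball, and $M\int w\mathbf q=\int u\mathbf q+\eta e$ for some such $u$ and $e$. The function $v=(Mw+1-u)/(M+2)$ has the stated properties. ∎

### B.2 Proof of Proposition 2

(i) Take $a=(1,-\lambda)/\gamma$.

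(ii) We have $\mathbb E_p(\log(p/q^0))_+\le D_{\rm KL}(p\|q^0)+1$. By Markov's inequality, the set $\{p>Mq^0\}$ has $p$-mass at most $\epsilon$ when $\log M=(D_{\rm KL}(p\|q^0)+1)/\epsilon$. Take $a=(M,0,\dots,0)$.

(iii) The upper bound is immediate. If $a$ is feasible in (4), so is its positive part, whose entries sum to at most $\|a\cdot\mathbf q\|_1/\kappa$. For $m=1$, by symmetry and scaling it suffices to check $a=(1,-s)$ with $0\le s\le1$. Then $\|a\cdot\mathbf q\|_1\ge\int(q^0-q^1)_+={\rm TV}(q^0,q^1)$ and $\|a\|_1\le2$.

(iv) Here $p=\nu^{\otimes d}$, with $\nu\propto\mu^0(\mu^0/\mu^1)^\alpha$ and $\alpha=\lambda_1/\gamma$. Let $P_i=D_{\rm KL}(p\|q^i)$. The difference $P_1-P_0=d\,\mathbb E_\nu\log(\mu^0/\mu^1)$ increases in $\alpha$ and is nonnegative at $\alpha=0$, so $P_1\ge P_0$.

Fix $\delta\in(0,\epsilon]$ with $(1-\delta)^2>\epsilon$. By Chebyshev's inequality, there is a constant $A$ such that $|\log(p/q^i)-P_i|\le A\sqrt d$ for both $i$ on a set of $p$-mass at least $1-\delta$. So $a=(e^{P_0+A\sqrt d},0)$ is feasible. If $a\ge0$ and $a_0+a_1\le\delta e^{P_0-A\sqrt d}$, then $a\cdot\mathbf q\le\delta p$ on that set, so $a$ is infeasible. Apply (iii) with $\kappa=\frac12{\rm TV}(\mu^0,\mu^1)$. ∎

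## C. Proofs in Section 3

For a small $\zeta>0$, we use the parameters
$$D=2d\log2+4\log(1/\zeta),\qquad h=10^{-6}/D^2.\tag{5}$$
A standard Gaussian $G$ has $\mathbb Ee^{|G|^2/4}=2^{d/2}=\zeta e^{D/4}$. In particular, $\mathbb P(|G|^2>D)\le\zeta$.

### C.1 Likelihood Estimation

The sampler evaluates each density at points where that model's score may be badly wrong. We therefore need an error bound over the whole space.

**Lemma 1 (Density evaluation).** *Let $q$ be one of the models, let $t>0$ and $\xi\in(0,\frac12]$, and put $L_0=\log(2dR/\xi)+|\log t|$. If $\varepsilon_{\rm sc}\le(\xi/(2dL_0))^C$, there is a randomized estimate $\hat q(x)\ge0$, using at most $(2dL_0)^C$ queries, with*
$$\int\mathbb E|\hat q(x)-q_t(x)|\,dx\le\xi.$$

*Proof.* Let $u_k=(1+h)^kt$, and let $N$ be the first index with $u_N\ge(50R/\xi)^2$. Then $N=O(D^2L_0)$ and $\|q_{u_N}-\varphi_{u_N}\|_1\le\xi/50$. We assume $\varepsilon_{\rm sc}\le\zeta^3$ and choose $\zeta$ at the end. In Steps 1–3, fix $k\ge1$ and write $u=u_k$ and $\Delta=u_k-u_{k-1}\le hu$.

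*Step 1: analyticity.* Let $Y=X+\sqrt u\,W$, with $X\sim q$ and $W$ standard Gaussian. Call $y$ *typical* if $\mathbb E[e^{|W|^2/4}\mid Y=y]\le e^{D/4}$. Atypical points have $q_u$-mass at most $\zeta$. For complex $z$ and $\rho$,
$$\frac{q_{u(1+\rho)}(y+\sqrt u\,z)}{q_u(y)}=\mathbb E[e^A\mid Y=y],\qquad A=-\frac d2\log(1+\rho)+\frac{\rho|W|^2-2W\cdot z-z\cdot z}{2(1+\rho)}.$$
Let $c_0=1/50$ and $\Omega=\{|z|<c_0/\sqrt D,\ |\rho|<c_0/D\}$. On $\Omega$ we have $|A|\le3c_0(1+|W|^2/D)$, so convexity gives $|e^A-1|\le3c_0e^{1+|W|^2/D}$. For typical $y$, Jensen's inequality gives $\mathbb E[e^{|W|^2/D}\mid Y=y]\le e$. The ratio is therefore within $3c_0e^2<\frac12$ of $1$. Its logarithm $\Psi(z,\rho)$ is holomorphic on $\Omega$, with $|\Psi|\le1$.

*Step 2: a local ratio.* Let $y$ be typical and $x=y+\sqrt\Delta\,G$ with $|G|^2\le D$. The function
$$\psi(\tau)=\Psi\big(\tau(x-y)/\sqrt u,\,-\tau\Delta/u\big)$$
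is holomorphic and bounded by $1$ for $|\tau|<16$, and $\int_0^1\psi'=\log(q_{u-\Delta}(x)/q_u(y))$. By the heat equation,
$$\psi'(\tau)=(x-y)\cdot s-\frac\Delta2\big(\nabla\!\cdot s+|s|^2\big),$$
where $s$ is evaluated at $(y+\tau(x-y),\,u-\tau\Delta)$.

The Taylor coefficients of $\psi$ are at most $16^{-j}$. Gauss–Legendre quadrature with $\lceil\log(1/\zeta)\rceil$ nodes, whose weights are positive, therefore computes the integral to within $C\zeta$. Replace the divergence by forward differences with step $\zeta\sqrt u$. Cauchy's estimates on $\Omega/2$ bound the resulting error by $D^C\zeta$. Finally replace $s$ by $\hat s$. If every answer has $\sqrt u\,|\hat s-s|\le\zeta^2$, the total error is still at most $D^C\zeta$. Call the resulting estimate $\hat\psi(x,y)$. It is defined for all $x$ and $y$, and we set $r(x,y)=\min\{2,e^{\hat\psi(x,y)}\}$.

Now draw $y\sim q_u$ and $G$ independently. Given $G$, each query has the form $(y+o,u')$ with fixed $o$ and $u'\ge u/2$. When $y$ is typical and $|G|^2\le D$, Step 1 gives $q_u(y)\le2q_{u'}(y+o)$. By Assumption 3, the probability that these two conditions hold and this query is inaccurate is at most $4\varepsilon_{\rm sc}^2/\zeta^4\le4\zeta^2$. So outside an event of probability $D^C\zeta$, the estimate $r$ has relative error at most $D^C\zeta$.

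The exceptional event also has mass at most $D^C\zeta$ under the density $q_{u-\Delta}(x)\varphi_\Delta(x-y)$. Indeed, under that density $y\sim q_u$ and $G$ is standard Gaussian, so atypical $y$ and large $G$ have mass at most $2\zeta$. Elsewhere $q_{u-\Delta}(x)\le\frac32q_u(y)$. Therefore
$$\iint|q_u(y)r(x,y)-q_{u-\Delta}(x)|\,\varphi_\Delta(x-y)\,dx\,dy\le\zeta':=D^C\zeta.\tag{6}$$

*Step 3: a mass test.* Let $M(y)=\int r(x,y)\varphi_\Delta(x-y)\,dx\le2$. By (6), $\mathbb E_{q_u}|M-1|\le\zeta'$. Average $CN^2\log(1/\zeta)$ independent values $r(y+\sqrt\Delta\,G,y)$. Set $\chi(y)=1$ if the average is at most $1+2/N$, and $\chi(y)=0$ otherwise. By Hoeffding's inequality, the average is within $1/N$ of $M(y)$ except with probability $\zeta\le\frac12$. Hence
$$M(y)\,\mathbb E\chi(y)\le1+\frac3N\ \text{ for every }y,\qquad\mathbb P_{y\sim q_u}(\chi(y)=0)\le N\zeta'+\zeta.\tag{7}$$

*Step 4: recursion.* Set $\hat q_N=\varphi_{u_N}$ and, using fresh randomness,
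$$\hat q_{k-1}(x)=\hat q_k(Y)\,r(x,Y)\,\chi(Y),\qquad Y=x+\sqrt\Delta\,G.$$
Let $E_k=\int\mathbb E|\hat q_k-q_{u_k}|$. The triangle inequality bounds $|\hat q_{k-1}(x)-q_{u-\Delta}(x)|$ by
$$|\hat q_k(Y)-q_u(Y)|\,r\chi+2q_u(Y)(1-\chi)+|q_u(Y)\,r-q_{u-\Delta}(x)|.$$
Integrating and using (6) and (7) gives $E_{k-1}\le(1+3/N)E_k+5N\zeta'$. Thus $E_0\le e^3(\xi/50+5N^2\zeta')$. This is at most $\xi$ when $\zeta$ is a sufficiently large constant power of $\xi/(2dL_0)$. Take $\hat q=\hat q_0$. The number of queries is polynomial in $N$ and $D$. ∎

### C.2 Proof of Theorem 1

We obtain error $\epsilon+C\theta$. Rescaling $\theta$ then gives the theorem.

**Parameters.** Use the grid ratio $1+h$ from (5), and take the smallest $N$ for which
$$t_0\le c\min\{\theta t/d,\ \theta^2/(d\,m^2B^2\Lambda^2)\}.$$
Then $N=O(D^2L)$, and we can choose $\zeta=(\theta/(dL))^C$ so that $8N\zeta\le\theta$. Set
$$n=\lceil KN/\theta^4\rceil,\qquad\xi=\frac{\theta^4\eta}{(m+1)K\Lambda N^2},$$
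and use Lemma 1 with accuracy $\xi$ and fresh randomness in each evaluation. By Assumptions 1 and 2, $\|p(\cdot+z)-p\|_1\le\Lambda(m+1)B|z|$. The choice of $t_0$ therefore ensures
$$\Lambda\sum_i\|q^i_{t_0}-q^i\|_1\le\theta,\qquad\|p_{t_0}-p\|_1\le\theta,\qquad\|\varphi_t-\varphi_{t-t_0}\|_1\le\theta.\tag{8}$$

**Number of queries.** The vectors $(a\cdot u_j)_j$ form a subspace of $\ell_1$ of dimension at most $m+1$. Take an Auerbach basis $z^1,z^2,\dots$ of it. Each $z^l$ has norm $1$, and every vector in the unit ball has coefficients in $[-1,1]$. Hence $\sigma_j\le\sum_l|z^l_j|$ and $\sum_j\sigma_j\le m+1$.

If one generation has $M$ survivors, the next has at most $n(m+1)+M/2$ in expectation. So the expected population never exceeds $2n(m+1)$, and the expected number of queries is at most $K(dmL/\theta)^C$ for every $y$. We abort at $1/\theta$ times this bound, which adds at most $\theta$ to the error. Below we analyze the run without aborting.

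**Accuracy.** For a measurable $f(x,y)\in[0,1]$, define
$$I_f(y)=\int p(x)f(x,y)\varphi_t(y-x)\,dx,\qquad\hat S_f=\frac1Z\sum_jw_jF(\hat{\mathbf q}_j)f(x_j,y),$$
where the sum is over the final survivors. Note that $I_1=p_t$. Write $\mathbb E_y$ for expectation over a run started at $y$.

**Lemma 2 (Coverage).** *There is a function $\mu$ with $0\le\mu\le p_t$ such that*
$$\int|I_f-\mu|\,dy\le\epsilon+4\theta,\qquad\int\mathbb E_y(\mu-\hat S_f)_+\,dy\le9\theta,\qquad\int|\mathbb E_y\hat S_f-I_f|\,dy\le5\theta.$$

*Proof.* Let $a$ attain (4) and let $g=a\cdot\mathbf q$. Then $\|g\|_1\le K$ and $\|a\|_1\le K/\eta$. In this proof, a subscript $k$ on $p$, $g$, $|g|$ or $\mathbf q$ means convolution with $\varphi_{t_k}$. Let $\Delta_k=t_k-t_{k-1}$.

Thinning preserves the conditional mean of every weighted sum, and branching applies a Gaussian convolution to it. So at every level, for every $H\ge0$,
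$$\int\mathbb E_y\sum_jw_jH(x_j)\,dy=\int H.\tag{9}$$

*Step 1: good paths.* For integrable $u$, let $\mathsf P_u$ be the signed measure on paths $(x_0,\dots,x_N)$ with density $u_{t_0}(x_0)\prod_k\varphi_{\Delta_k}(x_k-x_{k-1})$. Call a path *good* if
$$\theta p_k(x_k)\le g_k(x_k)\quad(0\le k\le N),\qquad p_{k-1}(x_{k-1})\le2p_k(x_k)\quad(1\le k\le N).$$
A partial path $(x_k,\dots,x_N)$ is good if it meets the conditions that involve only its own coordinates.

Let $E$ be the event that the first condition fails. Split $E$ according to the largest failing index $k$. That piece depends only on $(x_k,\dots,x_N)$, and on it $g_k(x_k)<\theta p_k(x_k)$. Summing over $k$ gives $\mathsf P_g(E)\le\theta$. Since $u\mapsto\mathsf P_u$ is given by a Markov kernel,
$$\mathsf P_p(E)\le\mathsf P_g(E)+\int(p-g)_+\le\theta+\epsilon.$$

For the second condition, consider the probability densities
$$U(x,x')=p_{k-1}(x)\varphi_{\Delta_k}(x'-x),\qquad V(x,x')=p_k(x')\varphi_{\Delta_k}(x'-x).$$
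The failure probability at step $k$ is $\int_{U>2V}U\le4\int(U-\frac32V)_+$. Both $U$ and $V$ are linear in $p$. By convexity, it suffices to bound the last integral when $p$ is a point mass. In that case, under $U$ and for independent standard Gaussians $W$ and $G$,
$$\log\frac UV=\frac d2\log(1+h)+\frac{|W+\sqrt h\,G|^2}{2(1+h)}-\frac{|W|^2}2.$$
This is below $\log\frac32$ when $|W|^2,|G|^2\le D$. So each step fails with probability at most $8\zeta$. In total, $\mathsf P_p(\text{not good})\le\epsilon+2\theta$.

*Step 2: a martingale.* For a particle at level $k$ with ancestry $(x_k,\dots,x_N=y)$, let
$$\psi=\int p_0(x_0)f(x_0,y)\,\mathbf 1_{\rm good}\prod_{l=1}^k\varphi_{\Delta_l}(x_l-x_{l-1})\,dx_0\cdots dx_{k-1}.$$
Then $0\le\psi\le p_k(x_k)$, and $\psi=0$ unless the ancestry is good. The sum $\sum_jw_j\psi_j$ is a martingale over the $2N$ branching and thinning steps. Define $\mu(y)$ to be its initial value. Its final value is at most
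$$S_f:=\sum_jw_jp_0(x_j)f(x_j,y).$$
Step 1 and (8) give $\int|I_f-\mu|\le\epsilon+4\theta$, and (8) gives $\int|\mathbb E_yS_f-I_f|\le2\theta$.

*Step 3: no good particle becomes heavy.* Write $b=p_t(y)$ and $\beta=\theta^2/N$. Stop the martingale just before thinning at the first level $k$ where one of the following fails:
$$\sum_jw_j|g|_k(x_j)\le\frac{Kb}\theta,\qquad\sum_jw_j\big|a\cdot(\hat{\mathbf q}_j-\mathbf q_k(x_j))\big|\le\theta\beta b.\tag{10}$$
The first sum is a nonnegative martingale with initial value $|g|_t(y)$. Apply the maximal inequality to it. Apply Markov's inequality, (9) and Lemma 1 to the second sum. This gives
$$\int b\,\mathbb P_y(\text{stop})\,dy\le\theta+\frac{N(K/\eta)(m+1)\xi}{\theta\beta}\le2\theta.$$

We claim that up to the stopping time, every particle with good ancestry has $\omega:=w\,p_k(x)\le8\beta b$. Initially $\omega=b/n\le\beta b$. Branching halves $w$ and, along a good path, at most doubles the density.

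For thinning, there is nothing to prove if the survival probability is $1$. If $\omega\le2\beta b$, the claim persists because that probability is at least $\frac14$. Otherwise, goodness and (10) give
$$|a\cdot u_j|\ge\theta\omega-\theta\beta b\ge\frac{\theta\omega}2,\qquad\sum_l|a\cdot u_l|\le\frac{2Kb}\theta.$$
Hence $\sigma_j\ge\theta^2\omega/(4Kb)$. The new value of $\omega$ is at most $\omega/(n\sigma_j)\le4Kb/(\theta^2n)\le4\beta b$, which proves the claim.

*Step 4: variance.* In each step, the contributions of the resulting particles are conditionally independent. By Step 3, each satisfies $(w\psi)^2\le8\beta b\,w\,p_k(x)$. Moreover, $\mathbb E_y\sum_jw_jp_k(x_j)=b$ at every stage. The stopped martingale therefore has variance at most $2N\cdot8\beta b^2=16\theta^2b^2$. Since $\mu\le b$,
$$\int\mathbb E_y(\mu-S_f)_+\,dy\le\int\big(4\theta b+b\,\mathbb P_y(\text{stop})\big)\,dy\le6\theta.$$
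Finally, (8), (9) and Assumption 2 give $\int\mathbb E_y|\hat S_f-S_f|\,dy\le\Lambda(m+1)\xi+2\theta\le3\theta$. The remaining two bounds follow. ∎

We now finish the proof of Theorem 1. Given the particles, the mean of $f(X,y)$ is $\hat S_f/\hat S_1$. When $\hat S_1=0$ we read this ratio as $0$, which is a lower bound on the mean. From $1/s\ge2-s$,
$$b\,\frac{\hat S_f}{\hat S_1}\ge\min\{\hat S_f,\mu\}\Big(2-\frac{\hat S_1}b\Big)\ge2\mu-2(\mu-\hat S_f)_+-\frac{\mu\hat S_1}b.$$
The right side has mean at least $\mu-2\mathbb E_y(\mu-\hat S_f)_+-|\mathbb E_y\hat S_1-b|$. Integrating over $y$ and using Lemma 2,
$$\mathbb Ef(X,Y)\ge\int I_f-\epsilon-27\theta.$$
This holds for every $f$, which proves (ii).

For (i), take $t=(R/\theta)^2$ and start from $Y\sim\varphi_t$. Since $\|p_t-\varphi_t\|_1\le\theta$, part (i) follows from (ii). ∎

We record one more consequence. For $t=(R/\theta)^2$ and $f=f(x)$, we have $\int|I_f-\varphi_t\,\mathbb E_pf|\le\theta$. Lemma 2 and the identity $|s|=s+2(-s)_+$ then give, for $Y\sim\varphi_t$,
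$$\mathbb E\,\big|\hat S_f/\varphi_t(Y)-\mathbb E_pf\big|\le2\epsilon+32\theta.\tag{11}$$

### C.3 Proof of Theorem 2

**The rearrangements.** Let $n$ be the odd integer in $[K,K+2)$. Proposition 1 with $M=n-2$ gives $v$ with $\int vq^i=(1+\eta e_i)/n$ and $\int vp\ge\epsilon-2/n$. By averaging, we may assume that $v$ is constant on each level set of $\mathbf q$ with a nonzero value. Index these sets by $\alpha$, and let set $\alpha$ have volume $V_\alpha$, value $\mathbf z_\alpha$ and weight $v_\alpha$.

Define two step functions on $[0,1)$, each zero outside the following disjoint intervals.

- The *planted pattern* equals $\mathbf z_\alpha$ on an interval of length $v_\alpha V_\alpha/(2R)^d$, for each $\alpha$.
- The *background pattern* equals $\mathbf z_\alpha$ on an interval of length $(1-v_\alpha)V_\alpha/((n-1)(2R)^d)$, for each $\alpha$.

Place $n$ adjacent cubes of side $2R$ along the first axis and call them *sites*. To fill a site with a pattern, repeat the pattern $r=\lceil1/\eta\rceil$ times along $x_1$. Let $\tilde{\mathbf q}^{(j)}$ have the planted pattern at site $j$ and the background pattern at all other sites. Each value $\mathbf z_\alpha$ then occupies volume $V_\alpha$, so this is a rearrangement. Its target $\tilde p^{(j)}$ gives site $j$ mass $\int vp$.

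**The perturbations.** We plant only at even sites. For each model $i$ and odd site $l$, draw an independent standard Gaussian $G_{il}$, and let $\bar G_i$ be their average over $l$. Multiply the density of model $i$ on site $l$ by $1+\tau(G_{il}-\bar G_i)$, where
$$\eta^2/\tau^2=2\log\big(8(m+1)n/\theta\big).$$
This preserves total mass. With probability at least $1-\theta/4$, all the factors lie in $[1-\eta,1+\eta]$. Let $\mathcal Q$ consist of these outcomes, for all even $j$.

For $\mathbf q'\in\mathcal Q$ we have $\|F(\mathbf q')/Z-\tilde p^{(j)}\|_1\le\Lambda(m+1)\eta\le\theta/4$. Hence ${\rm TV}(p',\tilde p^{(j)})\le\theta/4$, and Assumption 2 holds with $2\Lambda$.

**Proof of (ii).** The support lies in a ball of radius $2R(n+\sqrt d)$. Each density is uniform in $x_2,\dots,x_d$. Its $x_1$-marginal has at most $nr(J+1)$ steps, of height at most $2\|\mathbf q\|_\infty(2R)^{d-1}$. This gives the bound on $R'B'$.

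Given a cover $a$ of $p$, set $a_i'=a_i+2\eta|a_i|$. Then $a'\cdot\mathbf q'\ge a\cdot\tilde{\mathbf q}^{(j)}$ pointwise, and
$$\|a'\cdot\mathbf q'\|_1+\eta\|a'\|_1\le\|a\cdot\mathbf q\|_1+5\eta\|a\|_1.$$
This gives the bound on the cover cost.

**Signal and noise.** For (i), it suffices to consider $x_1$-marginals. We let a query $(i,x,t)$ reveal the integrals of the one-dimensional functions $\varphi_t(x_1-\cdot)$ and $\varphi_t'(x_1-\cdot)$ against the marginal of model $i$. These two numbers determine the noised density and the score.

Fix $i$, and write $\nu[f]=\int f\,d\nu$. A background site $l$ carries the measure $\mu\nu_l$, where $\nu_l$ is a probability measure and
$$\mu=\frac{1-(1+\eta e_i)/n}{n-1}\in\Big[\frac1{2n},\frac2n\Big].$$
Let $\bar\nu$ be the average of $\nu_l$ over odd $l$. Let $\Delta_j$ be the planted measure minus the background measure on site $j$. Its total mass is $\rho=\eta e_i/(n-1)$, and its total variation norm is at most $4/n$. Define the reference measure
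$$Q^0=\mu\sum_{l=1}^n\nu_l+\rho\bar\nu+\tau\mu\sum_{l\ \rm odd}G_{il}(\nu_l-\bar\nu).$$
The perturbed instance planted at $j$ has marginal $Q^0+\Delta_j-\rho\bar\nu$. For a function $f$, planting therefore shifts the integral by the *signal* $S_j(f)$, and the *noise* has variance $\|f\|^2$, where
$$S_j(f)=\Delta_j\big[f-\bar\nu[f]\big],\qquad\|f\|^2=\tau^2\mu^2\sum_{l\ \rm odd}(\nu_l[f]-\bar\nu[f])^2.$$
For a linear space $V$ of functions, put
$$\Gamma_{ij}(V)=\sup_{f\in V}\frac{S_j(f)^2}{\|f\|^2}\in[0,\infty],$$
with the convention $0/0=0$.

**Lemma 3 (Few sites are exposed).** *If $V$ is spanned by the functions belonging to $k$ queries, then*
$$\sum_{j\ \rm even}\min\{1,\Gamma_{ij}(V)\}\le Ck\,\eta^2/\tau^2.$$

*Proof.* We use the following result of Kalai, Moitra and Valiant (2010): a nonzero linear combination of $s$ univariate Gaussian densities with distinct variances has at most $2s-2$ real zeros.

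Let $f\in V$. By taking finite differences and perturbing the variances, $f'$ is a pointwise limit of such combinations with $s=3k$. So $f'$ has fewer than $6k$ sign changes. Hence, for all but $12k$ even $j$, the function $f$ is monotone on the union of sites $j-1$, $j$ and $j+1$.

Fix such a $j$. Put $\tilde f=f-\bar\nu[f]$ and $H_j=\max_\pm|\nu_{j\pm1}[\tilde f]|$. On site $j$, the function $\tilde f$ lies between $\nu_{j-1}[\tilde f]$ and $\nu_{j+1}[\tilde f]$. It is therefore bounded there by $H_j$, and its variation is at most $2H_j$. On each of the $r$ periods, $\Delta_j$ has mass $\rho/r$ and total variation norm at most $4/(nr)$. Summing over the periods,
$$|S_j(f)|\le|\rho|H_j+\frac{8H_j}{nr}\le\frac{10\eta H_j}n.$$
Also $\sum_jH_j^2\le2\|f\|^2/(\tau\mu)^2\le8n^2\|f\|^2/\tau^2$. Thus every $f\in V$ satisfies
$$\sum_{j\ \rm even}\min\{1,S_j(f)^2\}\le12k+800\,\frac{\eta^2}{\tau^2}\,\|f\|^2.\tag{12}$$

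Choose a basis of $V$ consisting of vectors that are orthonormal for $\|\cdot\|$ and vectors of seminorm zero. Let $f$ have independent centered Gaussian coefficients, of variance $1$ on the former and variance $A$ on the latter. Then $\mathbb E\|f\|^2\le2k$. Each $S_j(f)$ is a centered Gaussian whose variance tends to $\Gamma_{ij}(V)$ as $A\to\infty$. A scalar standard Gaussian $G$ satisfies $\mathbb E\min\{1,sG^2\}\ge c\min\{1,s\}$. Take expectations in (12) and let $A\to\infty$. ∎

**Proof of (i).** Let $\mathbb P_j$ be the law of a run on the instance planted at $j$, including the randomness of the perturbation. Let $\mathbb P_0$ be the law under the reference measures. Extend the algorithm arbitrarily to all sequences of answers, keeping the limit of $k$ queries. Its accuracy on $\mathcal Q$ implies
$$\mathbb P_j(\text{output in site }j)\ge\Big(\epsilon-\frac2n\Big)-\frac\theta4-(\epsilon-\theta)-\frac\theta4\ge\frac\theta4.\tag{13}$$

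Let $V_i$ be the span of the functions queried so far from model $i$. For a fixed $j$, stop the run just before answering a query that would make $\sum_i\Gamma_{ij}(V_i)>1$. Let $E_j$ be the event that the run is stopped or that its output lies in site $j$. This event is determined by the stopped transcript and the algorithm's random seed. By Lemma 3, summed over the models,
$$\sum_{j\ \rm even}\mathbb P_0(E_j)\le1+Ck\,\eta^2/\tau^2.\tag{14}$$

Within each model, orthogonalize the queried functions in order with respect to $\|\cdot\|$. Before stopping, a residual of seminorm zero has zero signal. Its answer is then the same function of the past under $\mathbb P_0$ and $\mathbb P_j$. Normalize any other residual $f$ and subtract its reference mean. Given the past, the resulting answer is $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(S_j(f),1)$ under $\mathbb P_j$.

These shifts are determined by the past, and their squares sum to $\sum_i\Gamma_{ij}(V_i)\le1$. The likelihood ratio of the stopped transcripts therefore has second moment at most $e$ under $\mathbb P_0$. By (13) and the Cauchy–Schwarz inequality,
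$$\theta^2/16\le\mathbb P_j(E_j)^2\le e\,\mathbb P_0(E_j).$$
Summing over the $(n-1)/2$ even sites and using (14) proves (i). ∎

### C.4 Proof of Corollary 2

Let $Y=X_0+\sqrt t\,G$, so that $\sqrt t\,\nabla\log p_t(y)=-\mathbb E[G\mid Y=y]$. Choose $A=C(d+\log(1/\theta))$ with $\mathbb E\big[|G|^2\mathbf 1\{|G|^2>A\}\big]\le\theta$. For each run, form $(y-X)/\sqrt t$ and replace it by zero if its squared norm exceeds $A$. Let $-\sqrt t\,\hat s$ be the average over the runs.

Given $y$, the average has variance at most $A\theta$. Its mean differs from $\mathbb E[G\,\mathbf 1\{|G|^2\le A\}\mid Y=y]$ by at most $2\sqrt A\,\delta(y)$, where $\delta(y)$ is the total variation distance between the conditional laws of $X$ and $X_0$. Theorem 1(ii) gives $\mathbb E\,\delta(Y)^2\le\epsilon+\theta$. Combining the variance, bias and truncation errors proves the bound. ∎

### C.5 Proof of Theorem 3

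Let $c_i(v)$ be $\log(v_0/v_i)$ clipped to $[-\ell,\ell]$. The rule for $p^\star$ is $F(v)=v_0e^{\lambda\cdot c(v)/\gamma}$. Put $\bar c=\mathbb E_{p^\star}c(\mathbf q)$ and $P^\star=D_{\rm KL}(p^\star\|q^0)$. The form of $p^\star$, feasibility and complementary slackness give, respectively,
$$P^\star=\lambda\cdot\bar c/\gamma-\log Z,\qquad b_i-\bar c_i\le P^\star,\qquad P^\star=\lambda\cdot b-\gamma\log Z.\tag{15}$$

Run the sampler from $Y\sim\varphi_t$ as in Theorem 1(i), and set $W_j=w_j/\varphi_t(Y)$. Over probability vectors $\pi$ on the survivors, minimize the convex function
$$\Phi(\pi)=\max\Big\{\sum_j\pi_j\log\frac{\pi_j}{W_j\hat q^0_j},\ \ \max_i\Big(b_i-\sum_j\pi_jc_i(\hat{\mathbf q}_j)\Big)\Big\}.$$
Output $x_j$ with probability $\hat\pi_j$, where $\hat\pi$ is a minimizer. If no survivor has $\hat q^0_j>0$, output any point. This procedure does not use $\lambda$.

For the analysis, let $\rho_j=W_jF(\hat{\mathbf q}_j)/Z$, $S=\sum_j\rho_j$ and $\pi^\circ=\rho/S$. Drawing from $\pi^\circ$ is the sampler of Theorem 1, so it has error at most $2\epsilon$.

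Let $f$ range over the $m+1$ functions $1$ and $(c_i+\ell)/(2\ell)$. Each $Ff/Z$ is $\Lambda$-Lipschitz. By (8), (9) and (11), the quantity
$$\mathcal E=\sum_f\Big|\sum_j\rho_jf(\hat{\mathbf q}_j)-\mathbb E_{p^\star}f(\mathbf q)\Big|$$
has mean at most $Cm\epsilon$.

Suppose $\mathcal E\le\frac12$. Then $|\log S|\le2\mathcal E$, and the mean of each $c_i$ under $\pi^\circ$ is within $4\ell\mathcal E$ of $\bar c_i$. The first two relations in (15) give
$$\Phi(\pi^\circ)\le P^\star+4\ell\mathcal E/\gamma+2\mathcal E.$$
For any $\pi$, average the $m+1$ terms of $\Phi$ with weights $\gamma,\lambda_1,\dots,\lambda_m$. The third relation in (15) gives
$$\Phi(\pi)\ge P^\star+\gamma D_{\rm KL}(\pi\|\pi^\circ)-\gamma\log S.$$
Hence $D_{\rm KL}(\hat\pi\|\pi^\circ)\le8\ell\mathcal E/\gamma^2$. By Pinsker's inequality, the two conditional output laws differ by at most $2\sqrt{\ell\mathcal E}/\gamma$ in total variation. This bound is trivially true when $\mathcal E>\frac12$.

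Taking expectations, the total error is at most $C\epsilon+C\sqrt{\ell m\epsilon}/\gamma_0$, which is at most $\delta$ by the choice of $\epsilon$. ∎
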